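# An inexact interior-point method for convex quadratic semidefinite programming with a nearly optimal number of matrix-vector products

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the total work of an inexact large-step interior-point method, including the work of finding the search directions. Consider a convex quadratic semidefinite program of order $n$ with $m$ equations and a Hessian given as $\mathcal B^T\mathcal B$, where $\mathcal B$ has $h$ rows. Put $d=m+h$. Assume that the primal problem is feasible and the dual is strictly feasible, with known bounds.

Our randomized algorithm reaches duality gap and primal infeasibility at most $\varepsilon$ using $\tilde O(n+d)$ matrix-vector products with the data and $\tilde O((n+d)^3)$ further exact arithmetic operations. The hidden factors are polylogarithmic in the dimensions, the bounds and $1/\varepsilon$. The algorithm works by rank-one updates and uses no fast matrix multiplication. For $m,h\le n(n-1)/2$, we prove that every randomized algorithm needs $\Omega(n+d)$ products in the worst case. The iteration bound holds over every symmetric cone.

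**Keywords:** Convex quadratic symmetric cone programming, inexact interior-point method, matrix-free method, matrix-vector complexity.

**MSC(2020):** Primary: 90C51; Secondary: 90C22, 90C60.

## 1. Introduction

Interior-point methods (IPMs) solve conic problems in a number of iterations that depends only logarithmically on the accuracy. Their polynomial theory began with Karmarkar [10]. It was carried to symmetric cones by Nesterov and Todd [14], and was put in Jordan-algebraic form by Faybusovich [5] and by Schmieta and Alizadeh [18].

Each iteration is expensive, and inexact IPMs were introduced to make it cheaper. Toh [20] developed such a method for convex quadratic semidefinite optimization (CQSDO). Gondzio [6] proposed a matrix-free method, in which the data are used through products with vectors. He then showed that, for convex quadratic programming, a constant relative error in the complementarity equation preserves the classical iteration bounds [7].

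Pirhaji, Mansouri and Zangiabadi [17] extended that analysis to convex quadratic symmetric cone programming (CQSCP), for errors proportional to the right-hand side. Their large-step method keeps the eigenvalues of the scaled complementarity product between $\gamma\mu$ and $\mu/\gamma$.

The bounds in [7, 17] count outer iterations. They do not settle the question that motivates inexactness: how many products with the data does a solution of high accuracy require in total?

To describe what is known, take a semidefinite problem of order $n$ with $m=\Theta(n)$ equations.

* Forming one slack matrix takes $n$ products. A short-step method that forms and factors it in each iteration uses about $n^{3/2}$ products and, with ordinary matrix multiplication, at least $n^{7/2}$ operations.
* With fast matrix multiplication, Jiang et al. [8] obtain $\tilde O(\sqrt n(mn^2+m^\omega+n^\omega))$ operations, where now $\omega\le9/4$ [15]. Song and Zhang [19] address the iteration count when $m\ll n$. The recent solver [25] takes $n^{13/4+o(1)}$ operations for $m=\Theta(n)$.
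* Cutting-plane methods [9, 12, 21] solve $\tilde O(m)$ eigenvalue problems to high accuracy, and each may take $n$ products.
* First-order methods such as [24] work with products alone, but their bounds are polynomial in $1/\varepsilon$.

We determine the number of products up to logarithmic factors. Let $d=m+h$, where $h$ is the number of rows in a given factor of the Hessian. Assume primal feasibility and strict dual feasibility, with known bounds (Assumption 3.1). Then $\tilde O(n+d)$ products suffice (Theorem 5.2). For $m,h\le n(n-1)/2$ and inverse polynomial accuracy, $\Omega(n+d)$ products are necessary (Theorem 5.4). We know of no earlier high-accuracy method with a nearly linear number of products.

The remaining work is $\tilde O((n+d)^3)$ exact arithmetic operations with ordinary matrix multiplication. Up to logarithmic factors, this is the cost of the dense factorizations in *one* exact iteration. For example, the max-cut relaxation is solved to high accuracy in $\tilde O(n^3)$ ordinary operations, instead of $\tilde O(n^{7/2})$.

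Our starting point is the two-sided neighborhood of [17]. Testing positive definiteness may take $\Omega(n)$ products. Approximately testing whether all eigenvalues lie within a constant factor of $\mu$ takes only $O(\log n)$ products. We turn each failed test into a rank-one correction that lowers a potential function by a constant.

Several ingredients come from earlier work. Discarding cuts of small leverage, and counting the others through a determinant, is due to Vaidya [21] and Atkinson and Vaidya [1]. Our truncated steps resemble the minor cycles of Wolfe [23]. Rank-one corrections paid for by a determinant appear in rescaling algorithms [16] and in the adaptive preconditioners of [3, 22]. The lower bound uses the Wishart technique of Braverman et al. [2]. What is new is a single potential that pays both for the cuts and for the scaling which makes the next cut cheap to find.

Section 2 collects the facts that we need. Section 3 presents the problem and the algorithm. Section 4 proves the iteration bound for an arbitrary symmetric cone. Section 5 gives the matrix-free implementation and the lower bound. Section 6 contains examples, and Section 7 contains concluding remarks.

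## 2. Preliminaries

Let $\mathcal J$ be a Euclidean Jordan algebra of rank $n$, with identity $e$, cone of squares $\mathcal K$ and inner product $\langle x,s\rangle=\mathbf{tr}(x\circ s)$. The induced norm is $\|x\|_F$, and $\|x\|_2$ is the largest absolute eigenvalue. Euclidean norms of vectors and operator norms of linear maps are written $\|\cdot\|$.

We write $x\succeq s$ if $x-s\in\mathcal K$. For $x\in\mathcal K$ we have $\|x\|_F\le\mathbf{tr}(x)$. The quadratic representation of $x$ is $Q_x$. The following facts are in [4, Chapters II and III].

**Lemma 2.1.** *Let $z\in\operatorname{int}(\mathcal K)$. Then $Q_{z^{1/2}}$ is a self-adjoint automorphism of $\mathcal K$ that maps $e$ to $z$. Moreover, $\det(Q_{z^{1/2}}x)=\det(z)\det(x)$ for all $x\in\mathcal J$.*

**Corollary 2.2.** *Let $p$ be a primitive idempotent, $u=Q_{z^{1/2}}p$ and $\alpha>-1$. Then $z+\alpha u\in\operatorname{int}(\mathcal K)$ and $\det(z+\alpha u)=(1+\alpha)\det(z)$.*

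*Proof.* Apply Lemma 2.1 to $e+\alpha p$, whose eigenvalues are $1+\alpha,1,\dots,1$. □

We also use the standard estimate

$$\Pr(|\zeta_1|\le\tau)\le\tau\sqrt k \tag{2.1}$$

for a uniformly distributed unit vector $\zeta\in\mathbb R^k$.

Arithmetic is exact throughout. A comparison, a square root and a standard Gaussian sample each count as one operation.

## 3. Interior-point methods for CQSCP

Let $\mathcal A:\mathcal J\to\mathbb R^m$ and $\mathcal B:\mathcal J\to\mathbb R^h$ be linear maps. Put $\mathcal H=\mathcal B^T\mathcal B$ and $d=m+h\ge1$. Linear problems correspond to $h=0$. We consider

$$(CP)\qquad\min\ \mathcal F(x)=\tfrac12\langle x,\mathcal Hx\rangle+\langle c,x\rangle\quad\text{s.t.}\quad\mathcal Ax=b,\ \ x\in\mathcal K,$$

$$(CD)\qquad\max\ \mathcal G(x,y)=b^Ty-\tfrac12\langle x,\mathcal Hx\rangle\quad\text{s.t.}\quad c+\mathcal Hx-\mathcal A^Ty\in\mathcal K.$$

**Assumption 3.1.** A number $R\ge2$ is given such that $\|\mathcal A\|,\|\mathcal B\|,\|b\|,\|c\|_F\le R$. There exist $x^\circ\in\mathcal K$, $y^\circ\in\mathbb R^m$ and $p^\circ\in\mathbb R^h$ with $\|x^\circ\|_F,\|y^\circ\|,\|p^\circ\|\le R$ and

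$$\mathcal Ax^\circ=b,\qquad c-\mathcal A^Ty^\circ-\mathcal B^Tp^\circ\succeq e/R.$$

These points are not given to the algorithm. Every strictly feasible pair $(CP)$, $(CD)$ satisfies the assumption for some $R$.

For $0<\varepsilon\le1$, we call $(x,y)$ an *$\varepsilon$-solution* if

$$x\in\mathcal K,\qquad c+\mathcal Hx-\mathcal A^Ty\in\mathcal K,\qquad\|\mathcal Ax-b\|\le\varepsilon,\qquad\mathcal F(x)-\mathcal G(x,y)\le\varepsilon.$$

By weak duality, $\mathcal F(x)$ then exceeds the optimal value by at most $\varepsilon$. We put

$$L=\log\frac{R(n+d)}{\varepsilon}.$$

### 3.1. A least-squares form

Define

$$\rho=\frac{\varepsilon^2}{6R^4},\qquad\hat R=\frac{5R^3}{\varepsilon},\qquad\mathcal Mx=\begin{pmatrix}\rho^{-1/2}\mathcal Ax\\ \mathcal Bx\end{pmatrix},\qquad q=\begin{pmatrix}\rho^{-1/2}b\\0\end{pmatrix}.$$

For $x\in\mathcal J$ and $r\in\mathbb R^d$, let

$$f(x)=\langle c,x\rangle+\tfrac12\|q-\mathcal Mx\|^2,\qquad g(r)=q^Tr-\tfrac12\|r\|^2,\qquad s(r)=c-\mathcal M^Tr.$$

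Expanding the squares gives

$$f(x)-g(r)=\langle x,s(r)\rangle+\tfrac12\|r-(q-\mathcal Mx)\|^2. \tag{3.1}$$

Put $f^*=\inf_{\mathcal K}f$. By (3.1), $g(r)\le f^*$ whenever $s(r)\in\mathcal K$. The vector $r^\circ=(\sqrt\rho\,y^\circ,p^\circ)$ satisfies

$$s(r^\circ)\succeq e/\hat R,\qquad\|r^\circ\|,\ \|\mathcal M\|,\ \|q\|,\ \|c\|_F\le\hat R. \tag{3.2}$$

In particular, $f^*$ is finite.

**Lemma 3.2.** *Let $x\in\mathcal K$ and $r=q-\mathcal Mx$. If $s(r)\in\mathcal K$ and $\langle x,s(r)\rangle\le\varepsilon$, then $x$ and $y=(b-\mathcal Ax)/\rho$ form an $\varepsilon$-solution.*

*Proof.* We have $s(r)=c+\mathcal Hx-\mathcal A^Ty$ and $g(r)=\mathcal G(x,y)-\frac\rho2\|y\|^2$. Hence (3.1) gives

$$\mathcal F(x)\le f(x)\le g(r)+\varepsilon\le\mathcal G(x,y)+\varepsilon.$$

Let $\delta=\|\mathcal Ax-b\|$. On the one hand, $f(x)\le f(x^\circ)+1\le\frac12R^4+R^2+1$. On the other hand,

$$\mathcal F(x)\ge\tfrac12\|\mathcal Bx\|^2+(p^\circ)^T\mathcal Bx+(y^\circ)^T\mathcal Ax\ge-\tfrac32R^2-R\delta.$$

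Subtracting gives $3R^4\delta^2/\varepsilon^2=f(x)-\mathcal F(x)\le2R^4+R\delta$. This inequality fails when $\delta>\varepsilon$. □

### 3.2. The restricted Newton system

We represent the primal iterate as

$$x=\bar x+\sum_{j=1}^N\lambda_jv_j,\qquad\bar x=z+\sum_{u\in\mathcal W}u. \tag{3.3}$$

The element $z\in\operatorname{int}(\mathcal K)$ is the *core*. The elements $v_j\in\mathcal K$ are the *atoms*, and they have positive coefficients $\lambda_j$. The finite list $\mathcal W$ consists of elements of $\mathcal K$ and is called the *waiting list*.

The barrier acts only on the core, and Newton's method acts only on the coefficients. For a barrier parameter $\mu>0$, put

$$\psi(\lambda;\bar x)=\frac1\mu f\Big(\bar x+\sum_j\lambda_jv_j\Big)+\frac12\sum_j(\lambda_j-1)^2,$$

$$a_j=\mathcal Mv_j,\qquad G=\mu I+\sum_ja_ja_j^T.$$

The function $\psi$ is a strictly convex quadratic in $\lambda$. Let $\lambda^*$ be its minimizer. From now on, put

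$$r=q-\mathcal M\Big(\bar x+\sum_j\lambda_j^*v_j\Big).$$

Since $\nabla f(x)=s(q-\mathcal Mx)$, the optimality conditions give

$$\lambda_j^*=1-\frac{\langle v_j,s(r)\rangle}{\mu},\qquad Gr=\mu(q-\mathcal M\bar x)+\sum_j\big(\langle c,v_j\rangle-\mu\big)a_j. \tag{3.4}$$

For $u\in\mathcal J$, we define its *scaled slack* and its *leverage* by

$$t(u)=\frac{\langle u,s(r)\rangle}{\mu},\qquad\ell(u)=(\mathcal Mu)^TG^{-1}(\mathcal Mu).$$

When $\bar x$ is changed by $u$, to *compensate for $u$* means to set

$$\lambda_j\leftarrow\lambda_j-a_j^TG^{-1}\mathcal Mu\qquad(j=1,\dots,N). \tag{3.5}$$

Proximity to the central path is measured by $w=\mu^{-1}Q_{z^{1/2}}s(r)$. A *spectral test* does one of two things:

* it returns $u=Q_{z^{1/2}}p$, where $p$ is a primitive idempotent with $|\langle p,w\rangle-1|\ge\frac14$;
* it *accepts*.

The test is *correct* unless it accepts while $\|w-e\|_2>\frac12$. A spectral decomposition of $w$ provides a correct test. By Lemma 2.1, a returned element satisfies $t(u)=\langle p,w\rangle$.

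After a correct acceptance, the eigenvalues of $Q_{z^{1/2}}s(r)$ lie in $[\mu/2,3\mu/2]$. This is the two-sided condition of [17], imposed on the core.

### 3.3. The algorithm

**Algorithm 3.3.** Start with $z=e$, no atoms, $\mathcal W$ empty, and $\mu=\mu_0:=4n\hat R^2$. In each iteration, perform the first of the following steps that applies. A new atom always receives the coefficient $1$, and any compensation is done before it is created.

**Step 1 (release).** If some $\lambda_j\le\frac12$, delete the atom $v_j$ and put $\lambda_jv_j$ into $\mathcal W$.

**Step 2 (settle).** If $\mathcal W$ is not empty, choose $u\in\mathcal W$ and compute $t=t(u)$ and $\ell=\ell(u)$. Then remove $u$ from $\mathcal W$ and proceed as follows.

* (a) If $\ell\ge\frac1{64}$, make $u$ an atom.
* (b) If $\ell<\frac1{64}$ and $t\ge0$, discard $u$ and compensate for $-u$.
* (c) If $\ell<\frac1{64}$ and $t<0$, put $\beta=1/(8\sqrt\ell)$, compensate for $(\beta-1)u$, and make $\beta u$ an atom.

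**Step 3 (Newton step).** If $\lambda\ne\lambda^*$, move $\lambda$ along the segment toward $\lambda^*$. Stop when it arrives or when some coefficient equals $\frac12$.

**Step 4 (test).** Run a spectral test. If it returns $u$, put $t=t(u)$, $\ell=\ell(u)$ and $T=\max\{1,|t|\}$.

* (a) If it returns $u$ and $\ell\le16T^2$, put $\alpha=-\operatorname{sign}(t-1)/(90T)$. Replace $z$ by $z+\alpha u$ and compensate for $\alpha u$.
* (b) If it returns $u$ and $\ell>16T^2$, put $\beta=1/(8\sqrt\ell)$. Compensate for $\beta u$ and make $\beta u$ an atom.
* (c) If it accepts, stop when $f(x)-g(r)\le\varepsilon$. Otherwise replace $\mu$ by $\mu/2$.

Step 2(c) is well defined. Indeed, $\ell(u)=0$ implies $\mathcal Mu=0$, and then $t(u)=\langle u,s(r^\circ)\rangle/\mu\ge0$.

The choice in Step 4 has a simple meaning. If the atoms can absorb a correction along $u$ cheaply, we correct the core. If they cannot, then $u$ carries new information about $\mathcal M$, and we keep it as an atom.

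## 4. Convergence analysis of the inexact IPM

In this section Assumption 3.1 holds and all spectral tests are correct. We first compute the effect of a compensation. We then show that a potential function decreases, and finally we bound its range.

**Lemma 4.1.** *Replace $\bar x$ by $\bar x+u$ and compensate for $u$. Then $\psi$ changes by exactly $t(u)+\frac12\ell(u)$. Moreover, $\lambda$ changes by a vector of norm at most $\sqrt{\ell(u)}$.*

*Proof.* Let $a=\mathcal Mu$. By (3.4), replacing $\bar x$ by $\bar x+\tau u$ replaces $r$ by $r_\tau=r-\tau\mu G^{-1}a$. It also replaces $\lambda_j^*$ by $\lambda_j^*-\tau a_j^TG^{-1}a$.

Thus the compensated change leaves $\lambda-\lambda^*$ unchanged. The Hessian of $\psi$ in $\lambda$ is unchanged as well. Hence $\psi$ changes by the same amount as its minimum over $\lambda$. That minimum satisfies

$$\frac{d}{d\tau}\min_\lambda\psi(\lambda;\bar x+\tau u)=\frac{\langle u,s(r_\tau)\rangle}{\mu}=t(u)+\tau\ell(u).$$

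Integration over $[0,1]$ proves the first claim. The second follows from

$$\sum_j(a_j^TG^{-1}a)^2=a^TG^{-1}(G-\mu I)G^{-1}a\le\ell(u).\qquad\square$$

**Lemma 4.2.** *After every iteration, $z\in\operatorname{int}(\mathcal K)$, all atoms and waiting elements lie in $\mathcal K$, and $\lambda_j>\frac38$ for all $j$. In particular, $x\succeq z$.*

*Proof.* Compensation occurs only when Step 1 does not apply, so all coefficients exceed $\frac12$ beforehand. The element compensated for has leverage at most $\frac1{64}$. In Step 4(a) this holds because $\alpha^2\ell\le16/8100$, and in the other cases it holds by construction. By Lemma 4.1, each coefficient changes by at most $\frac18$.

Step 3 leaves all coefficients at least $\frac12$. Corollary 2.2 keeps the core in the interior. Every atom or waiting element is a positive multiple of an element returned by a test, so it lies in $\mathcal K$. □

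### 4.1. Decrease of the potential

Define

$$\Phi=\frac{f(x)-f^*}{\mu}+\frac12\sum_j(\lambda_j-1)^2-\log\det(z)-\frac N{16}+\frac{|\mathcal W|}{64}. \tag{4.1}$$

The first two terms together equal $\psi-f^*/\mu$.

**Lemma 4.3.** *Steps 1, 2, 4(a) and 4(b) each decrease $\Phi$ by at least $\frac1{900}$. Step 3 does not increase $\Phi$.*

*Proof.* Step 1 does not change $x$, and it removes a term $\frac12(\lambda_j-1)^2\ge\frac18$. Hence

$$\Delta\Phi\le-\tfrac18+\tfrac1{16}+\tfrac1{64}=-\tfrac3{64}.$$

Turning a summand of $\bar x$ into an atom with coefficient $1$ changes neither $x$ nor the value of $\psi$. In Steps 2, 4(a) and 4(b), the change of $\psi$ is therefore given by Lemma 4.1. In the three cases of Step 2 it equals, respectively,

$$0,\qquad-t+\tfrac12\ell,\qquad(\beta-1)t+\tfrac12(\beta-1)^2\ell.$$

In case (c) we have $\beta>1$ and $\beta^2\ell=\frac1{64}$. So each of these changes is at most $\frac1{128}$. The waiting list loses one element and $N$ does not decrease. Thus $\Delta\Phi\le-\frac1{128}$.

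Step 3 moves toward the minimizer of the convex function $\psi$. It leaves the other terms of $\Phi$ unchanged.

In Step 4(a), the inequality $|t-1|\ge\frac14$ implies $|t-1|\ge T/5$. We use Corollary 2.2 and the bound $-\log(1+\alpha)\le-\alpha+\alpha^2$, valid for $|\alpha|\le\frac12$. This gives

$$\Delta\Phi=\alpha t+\tfrac12\alpha^2\ell-\log(1+\alpha)\le\alpha(t-1)+9T^2\alpha^2\le-\tfrac1{450}+\tfrac1{900}=-\tfrac1{900}.$$

In Step 4(b) we have $\beta<1/(32T)$ and $\beta^2\ell=\frac1{64}$. Hence

$$\Delta\Phi=\beta t+\tfrac12\beta^2\ell-\tfrac1{16}\le\tfrac1{32}+\tfrac1{128}-\tfrac1{16}=-\tfrac3{128}.\qquad\square$$

**Lemma 4.4.** *When a test accepts, we have $r=q-\mathcal Mx$, $s(r)\in\operatorname{int}(\mathcal K)$ and*

$$f(x)-g(r)=\langle x,s(r)\rangle\le2(n+N)\mu.$$

*Halving $\mu$ then increases $\Phi$ by at most $2(n+N)$.*

*Proof.* Step 4 is reached only if $\mathcal W$ is empty and $\lambda=\lambda^*$. Thus $r=q-\mathcal Mx$.

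Since $\|w-e\|_2\le\frac12$, Lemma 2.1 gives $s(r)\in\operatorname{int}(\mathcal K)$ and $\langle z,s(r)\rangle=\mu\,\mathbf{tr}(w)\le\frac32n\mu$. By (3.4),

$$\lambda_j\langle v_j,s(r)\rangle=\mu\lambda_j(1-\lambda_j)\le\mu/4.$$

Summing and using (3.1) proves the first claim. Halving $\mu$ increases $\Phi$ by $(f(x)-f^*)/\mu$, and $f^*\ge g(r)$. □

### 4.2. Iteration bound

The potential rewards the creation of atoms, so we must bound their number. The next lemma is the ordering argument of [1], adapted to our setting.

**Lemma 4.5.** *After every iteration, $\det(G/\mu)\ge(65/64)^N$.*

*Proof.* Number the present atoms in the order of their creation. With the present value of $\mu$, put $G_j=\mu I+\sum_{i<j}a_ia_i^T$.

An atom never changes between its creation and its release, and $\mu$ never increases. Hence the matrix $G$ in use just before $v_j$ was created dominates $G_j$. The leverage of $v_j$ with respect to that matrix was at least $\frac1{64}$. Therefore $a_j^TG_j^{-1}a_j\ge\frac1{64}$.

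The claim follows from $\det G_{j+1}=(1+a_j^TG_j^{-1}a_j)\det G_j$. □

**Lemma 4.6.** *Initially, $\Phi\le1$. After every iteration, with $\xi=(f(x)-f^*)/\mu\ge0$, we have*

$$\mathbf{tr}(x)\le\hat R\mu_0(1+\xi),\qquad\Phi\ge\frac\xi2-n\log(2\hat R\mu_0)-\frac N{16}. \tag{4.2}$$

*Proof.* From (3.2) and $\|e\|_F=\sqrt n$ we get

$$f(e)-g(r^\circ)\le\hat R\sqrt n+\tfrac12\hat R^2(1+\sqrt n)^2+\tfrac32\hat R^2\le\mu_0.$$

Since $g(r^\circ)\le f^*\le f(e)$, both $f(e)-f^*$ and $f^*-g(r^\circ)$ are at most $\mu_0$. The first of these bounds gives $\Phi\le1$ initially. The second, together with (3.1) and (3.2), gives

$$\mathbf{tr}(x)\le\hat R\langle x,s(r^\circ)\rangle\le\hat R\big(f(x)-g(r^\circ)\big)\le\hat R\mu_0(1+\xi).$$

Next we use $\mathbf{tr}(z)\le\mathbf{tr}(x)$, the arithmetic-geometric mean inequality, and $\log\tau\le\tau-1$. They yield

$$\log\det(z)\le n\log(2\hat R\mu_0)+n\log\frac{1+\xi}{2n}\le n\log(2\hat R\mu_0)+\frac\xi2.$$

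Substitution into (4.1) completes the proof. □

**Theorem 4.7.** *Let $\mathcal K$ be any symmetric cone of rank $n$. Suppose that Assumption 3.1 holds and all spectral tests are correct. Then Algorithm 3.3 stops after $O((n+dL)L)$ iterations and yields an $\varepsilon$-solution. At all times $N+|\mathcal W|=O(dL)$, and $\mu$ is halved $O(L)$ times.*

*Proof.* Consider any finite initial part of the run. Let $\nu$ be the largest value of $N$ in it, and let $P$ be the number of halvings. Put $L'=L+\log(1+\nu)$. Note that $\log\hat R$ and $\log\mu_0$ are $O(L)$.

A halving occurs only when $f(x)-g(r)>\varepsilon$. By Lemma 4.4, we always have

$$\mu\ge\frac{\varepsilon}{4(n+\nu)},$$

and hence $P=O(L')$.

Lemmas 4.3, 4.4 and 4.6 show that $\Phi\le1+2(n+\nu)P$ throughout. By (4.2), it follows that $\xi=O((n+\nu)L')$. Consequently,

$$\log\big(1+9\hat R^2\,\mathbf{tr}(x)^2/\mu\big)=O(L'). \tag{4.3}$$

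Lemma 4.2 gives $\sum_j\|v_j\|_F\le3\,\mathbf{tr}(x)$, so $\sum_j\|a_j\|^2\le9\hat R^2\,\mathbf{tr}(x)^2$. Thus (4.3) bounds the logarithm of every eigenvalue of $G/\mu$. Applying Lemma 4.5 at a moment when $N=\nu$, we obtain

$$\nu\le C\,d\,\big(L+\log(1+\nu)\big)$$

for an absolute constant $C$. Since $\log d\le L$, this implies $\nu=O(dL)$. Hence $L'=O(L)$ and $P=O(L)$.

By Lemmas 4.3, 4.4 and 4.6, the number of executions of Steps 1, 2, 4(a) and 4(b) is at most

$$900\Big(1+2(n+\nu)P+n\log(2\hat R\mu_0)+\frac\nu{16}\Big)=O((n+dL)L).$$

Step 4(c) occurs at most $P+1$ times. Step 3 is always followed by Step 1 or Step 4.

These bounds hold for every finite initial part of the run, so the algorithm stops within the stated number of iterations. Lemmas 4.4 and 3.2 then give an $\varepsilon$-solution.

Finally, $N+|\mathcal W|$ increases only in Step 4(b), when $\mathcal W$ is empty. So it never exceeds the largest value of $N$. □

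## 5. Analysis of the matrix-free method

Now let $\mathcal J=\mathcal S^n$ be the algebra of real symmetric matrices of order $n$. The vector $b$ is given explicitly. The other data are accessed only through *products*. A product is one evaluation of one of the maps

$$v\mapsto cv,\qquad(y,v)\mapsto(\mathcal A^Ty)v,\qquad(p,v)\mapsto(\mathcal B^Tp)v,$$

$$v\mapsto\mathcal A(vv^T),\qquad v\mapsto\mathcal B(vv^T),$$

where $v\in\mathbb R^n$. For $h=0$ these are the usual primitives of matrix-free semidefinite optimization [24].

We implement the spectral test by the randomized power method. The following estimate is standard; see [11].

**Lemma 5.1.** *Let $D\in\mathcal S^n$, $0<\eta\le\frac12$ and $k=\lceil\log_2(\sqrt n/\eta)\rceil$. There is a procedure that uses $O(k)$ multiplications by $D$ and $O(kn)$ other operations, and either accepts or returns a unit vector $\pi$ with $|\pi^TD\pi|\ge\frac14$. If $\|D\|_2>\frac12$, it accepts with probability at most $\eta$.*

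*Proof.* Draw a uniform unit vector $\zeta$ and put $\zeta^{(i)}=D^i\zeta$. Accept if $\zeta^{(k)}=0$.

Otherwise, compress $D$ to the span of $\zeta^{(k-1)}$ and $\zeta^{(k)}$. If the compression has an eigenvalue of absolute value at least $\frac14$, return a corresponding unit eigenvector. If it has none, accept.

Suppose that $\|D\|_2>\frac12$. Apply (2.1) to the component of $\zeta$ along a dominant eigenvector of $D$. With probability at least $1-\eta$, we get $\|\zeta^{(k)}\|\ge2^{-k}\|D\|_2^k$.

The ratios $\|\zeta^{(i)}\|/\|\zeta^{(i-1)}\|$ are nondecreasing, by the Cauchy–Schwarz inequality. Hence

$$\|D\zeta^{(k-1)}\|\ge\tfrac12\|D\|_2\,\|\zeta^{(k-1)}\|>\tfrac14\|\zeta^{(k-1)}\|.$$

Both $\zeta^{(k-1)}$ and $D\zeta^{(k-1)}$ lie in the chosen subspace. So the compression has norm greater than $\frac14$. □

### 5.1. Complexity bound

**Theorem 5.2.** *Let $\mathcal K=\mathcal S^n_+$, suppose that Assumption 3.1 holds, and let $0<\eta\le\frac12$. Put $\Lambda=\log((n+d)L/\eta)$. With probability at least $1-\eta$, Algorithm 3.3 computes an $\varepsilon$-solution using*

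$$O\big((n+dL)L\Lambda\big)\quad\text{products}$$

*and*

$$O\big((n+dL)L\,(n^2\Lambda+d^2L)\big)\quad\text{further arithmetic operations}.$$

*No fast matrix multiplication is used.*

*Proof.* We store the core as $z=ZZ^T$, starting from $Z=I$. The matrix

$$D=\mu^{-1}Z^Ts(r)Z-I$$

is orthogonally similar to $w-e$, because $Z=z^{1/2}U$ for an orthogonal matrix $U$. One multiplication by $D$ takes three products and $O(n^2)$ operations.

For the $i$-th test, we apply Lemma 5.1 with fresh randomness and failure probability $\eta/(2i^2)$. If it returns $\pi$, the test returns $u=(Z\pi)(Z\pi)^T$. This element equals $Q_{z^{1/2}}p$ for the primitive idempotent $p=(U\pi)(U\pi)^T$, and $t(u)-1=\pi^TD\pi$.

All tests are correct with probability at least $1-\sum_i\eta/(2i^2)\ge1-\eta$. In that event Theorem 4.7 applies. Each test then takes $O(\Lambda)$ products and $O(n^2\Lambda+d)$ operations.

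When a test returns $u$, three more products give $\mathcal Mu$ and $\langle c,u\rangle$. We store these together with the vector $Z\pi$. Later steps only rescale $u$, so they need no further products. The values $\mathcal Mz$ and $\langle c,z\rangle$ take $O(n)$ products initially and are updated by linearity. This proves the bound on the number of products.

The update of the core in Step 4(a) is

$$Z\leftarrow Z+\big(\sqrt{1+\alpha}-1\big)Z\pi\pi^T,$$

which takes $O(n^2)$ operations.

When an atom is created or released, the Sherman–Morrison formula updates $G^{-1}$ in $O(d^2)$ operations. Given $G^{-1}$ and the stored values, we can evaluate (3.4), (3.5), $t(u)$, $\ell(u)$ and $f(x)-g(r)$ in $O(d^2+d(N+|\mathcal W|))=O(d^2L)$ operations.

After each of the $O(L)$ halvings, we rebuild $G^{-1}$ from $\mu^{-1}I$ by $N$ rank-one updates. These rebuilds take $O(d^3L^2)$ operations in total. Assembling the final matrix $x$ takes $O(n^3+n^2dL)$ operations. Summing these costs proves the theorem. □

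### 5.2. Lower bound

We next show that the number of products in Theorem 5.2 is optimal up to logarithmic factors.

Write $W\sim\operatorname{Wish}(k,\kappa)$ if $W=YY^T$, where $Y$ is a $k\times\kappa$ matrix of independent standard Gaussian entries. We use two facts from [13, Section 3.2].

* If $\kappa>k+1$, then $\mathbb E\,W^{-1}=I/(\kappa-k-1)$.
* If $k,\kappa\ge2$, then in distribution

$$W=\begin{pmatrix}\sigma^2&\sigma\gamma^T\\ \sigma\gamma&\gamma\gamma^T+W'\end{pmatrix}, \tag{5.1}$$

where $\sigma^2\sim\chi^2_\kappa$, $\gamma$ is a standard Gaussian vector, and $W'\sim\operatorname{Wish}(k-1,\kappa-1)$. These three are independent.

Identity (5.1) follows by rotating the first row of $Y$ onto a coordinate axis, so it also holds for singular $W$. Its adaptive use is due to [2].

**Lemma 5.3.** *Let $k\ge450$. Suppose that a randomized algorithm makes at most $k/450$ adaptive multiplications by $W$. Then its output distributions for $W\sim\operatorname{Wish}(k,k-1)$ and $W\sim\operatorname{Wish}(k,k+2)$ have total variation distance at most $\frac1{10}$.*

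*Proof.* Fix the random choices of the algorithm. We may assume that it makes exactly $J=\lfloor k/450\rfloor$ queries and that these are orthonormal. By rotational invariance, we may take the first query to be the first coordinate vector.

By (5.1), the answer reveals $(\sigma,\gamma)$. Each later answer is determined by $(\sigma,\gamma)$ and one multiplication by the independent matrix $W'$. By induction, the answers are a function of independent variables $\chi^2_\kappa,\dots,\chi^2_{\kappa-J+1}$ and standard Gaussian vectors. This function does not depend on $\kappa$.

The Hellinger affinity of $\chi^2_a$ and $\chi^2_{a+3}$ is

$$\frac{\Gamma(a/2+3/4)}{\sqrt{\Gamma(a/2)\,\Gamma(a/2+3/2)}}\ge\exp\Big(-\frac9{8a}\Big).$$

The inequality holds because $(\log\Gamma)''(\tau)\le2/\tau$ for $\tau\ge1$.

In our case $a\ge k/2$. So the affinity $\theta$ of the two product distributions is at least $\exp(-9J/(4k))$. Their total variation distance is at most $\sqrt{1-\theta^2}\le\sqrt{9J/(2k)}\le\frac1{10}$. □

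**Theorem 5.4.** *Let $n$ be sufficiently large, $1\le m\le n(n-1)/2$ and $0\le h\le n(n-1)/2$. Put $R=n^{10}$ and $\varepsilon=n^{-5}$. Suppose that a randomized algorithm returns an $\varepsilon$-solution with probability at least $\frac9{10}$ for every CQSDO problem of these dimensions that satisfies Assumption 3.1. Then it uses $\Omega(n+m+h)$ products in the worst case.*

*Proof.* Let $k=\max\{n,m-1,h\}\le n^2$. Draw $W$ from one of the two distributions in Lemma 5.3. We call the first case *singular* and the second *regular*.

By Markov's inequality and (2.1), the following statements hold with probability at least $0.98$.

* In both cases, $\|W\|_2\le\mathbf{tr}(W)\le200k^2$.
* In the regular case, $\|W^{-1}\|_2\le\mathbf{tr}(W^{-1})\le100k$.
* In the singular case, $W$ has a unit null vector $\zeta$ with $\zeta_1\le-1/(100\sqrt k)$.

We build a problem whose $\varepsilon$-solutions reveal the case whenever these statements hold. Its first equation is $\mathbf{tr}(x)=1$. Unused rows of $\mathcal A$, $\mathcal B$ and $b$ are zero.

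*Case $k=n$.* Take $c=W$. In the singular case, dual feasibility gives $y_1\le0$. In the regular case,

$$y_1=\mathcal G(x,y)\ge\langle W,x\rangle-\varepsilon\ge\frac{1-\varepsilon}{100n}-\varepsilon>0.$$

*Case $k>n$.* Let $E(x)\in\mathbb R^k$ list $k$ entries of $x$ above the diagonal, beginning with $x_{12}$. Take $\langle c,x\rangle=x_{12}$. If $k=m-1$, impose the equations $WE(x)=0$. Otherwise put $\mathcal Bx=\varepsilon^{-1}WE(x)$.

In the singular case, let $V$ be the symmetric matrix with $E(V)=\zeta$ whose remaining entries on and above the diagonal are zero. Since $\|V\|_2\le\sqrt2$, the matrix $I/n+V/(2n)$ is feasible. Its objective value is $\zeta_1/(2n)$. Every $\varepsilon$-solution therefore satisfies

$$x_{12}\le\mathcal F(x)\le-\frac1{200n^2}+\varepsilon.$$

In the regular case, every $\varepsilon$-solution satisfies $\|WE(x)\|\le2\varepsilon$. This is immediate when the equations $WE(x)=0$ are imposed. For the quadratic objective, it follows from $\mathcal F(x)\le\mathcal F(I/n)+\varepsilon\le1$ and $|x_{12}|\le\mathbf{tr}(x)/2\le1$. Hence

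$$|x_{12}|\le200k\varepsilon\le200n^{-3}.$$

For large $n$, comparing $x_{12}$ with $-1/(400n^2)$ reveals the case.

When $\|W\|_2\le200k^2$ and $n$ is large, each of these problems satisfies Assumption 3.1. We may take $x^\circ=I/n$, $y^\circ=(-2,0,\dots,0)$ and $p^\circ=0$. Each product can be simulated with at most one multiplication by $W$.

Suppose that the algorithm uses at most $k/450$ products on every admissible problem, and stop it at that number on all other inputs. It then identifies each of the two cases with probability at least $0.9\cdot0.98$. This contradicts Lemma 5.3. Since $k=\Omega(n+m+h)$, the theorem follows. □

## 6. Examples

We apply Theorem 5.2 to three classes of problems. These are operation counts; no numerical experiments are reported.

**Example 6.1 (sparse data).** Suppose that Assumption 3.1 holds, and that $c$ and the matrices defining $\mathcal A$ and $\mathcal B$ have $\mathrm{nnz}$ nonzero entries in total. A product takes $O(\mathrm{nnz}+n+d)$ operations. The total cost is therefore

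$$\tilde O\big((n+d)\,\mathrm{nnz}+(n+d)^3\big).$$

For $d=\Theta(n)$ and $\mathrm{nnz}=O(n^2)$, this is $\tilde O(n^3)$. In the same range, the cutting-plane bound $\tilde O(m(\mathrm{nnz}+m^2+n^\omega))$ of [9, 12] and the general bound of [25] both give $n^{13/4+o(1)}$, using fast matrix multiplication. The paper [25] also has bounds for sparse data, with which we make no comparison.

**Example 6.2 (max-cut relaxation).** Consider

$$\min\{\langle c,x\rangle:\ \operatorname{diag}(x)=\mathbf 1,\ x\succeq0\}$$

with an arbitrary dense matrix $c$ satisfying $\|c\|_F\le1$. Assumption 3.1 holds with $R=2\sqrt n$, $x^\circ=I$ and $y^\circ=-2\cdot\mathbf 1$.

A product takes $O(n^2)$ operations. So an $\varepsilon$-solution is found with high probability in $O(n^3\log^3(n/\varepsilon))$ ordinary operations.

The short-step method takes $\tilde O(n^{7/2})$ ordinary operations. With fast matrix multiplication it takes $n^{\omega+1/2+o(1)}\log(1/\varepsilon)$ operations, which for this particular problem is asymptotically smaller than our bound.

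**Example 6.3 (semidefinite least squares).** Given $\phi_i\in\mathbb R^n$, $\beta_i\in\mathbb R$ and $\tau>0$, consider

$$\min_{x\succeq0}\ \frac12\sum_{i=1}^h(\phi_i^Tx\phi_i-\beta_i)^2+\tau\,\mathbf{tr}(x).$$

Here $m=0$ and $c=\tau I-\mathcal B^T\beta$. The choice $p^\circ=-\beta$ gives the dual slack $\tau I$. Assumption 3.1 therefore holds with $R$ polynomial in $n$, $h$, $1/\tau$ and the norms of the data.

A product takes $O(hn)$ operations, so the total cost is $\tilde O((n+h)^3)$. No assumption is needed on the rank of the solution or on the conditioning of the measurements.

## 7. Conclusions and remarks

We have bounded the total work of an inexact large-step IPM. Under Assumption 3.1, it solves a CQSDO problem to high accuracy with $\tilde O(n+m+h)$ products and $\tilde O((n+m+h)^3)$ further ordinary operations. In the range covered by Theorem 5.4, the number of products is optimal up to logarithmic factors. The iteration bound of Theorem 4.7 holds for every symmetric cone.

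The results have three limitations.

* The analysis assumes exact arithmetic, and the primal equations are satisfied only to within $\varepsilon$.
* The bounds depend on $h$. Theorem 5.4 shows that this is unavoidable for a Hessian accessed through products. It may be avoidable for an explicit Hessian such as $\mathcal H=I$.
* The algorithm stores dense matrices of orders $n$ and $d$. We do not know whether a nearly linear number of products can be achieved with nearly linear memory.
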